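# The necessary maximum principle for self-exciting processes: controlled intensity and the critical horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a necessary stochastic maximum principle for SDEs driven by a self-exciting process whose unbounded intensity may depend on the state and the control. The control set is convex and compact, and the coefficients are Lipschitz, $C^1$ and do not depend on the Brownian path. The intensity grows at most linearly with the accumulated jumps, the marks have exponential tails, and the rewards have moments of all orders. The principle holds under a moment condition on the expansion that the jumps cause in the directions not forced by the Brownian motion. In particular, it holds on every horizon if the diffusion is uniformly elliptic, even when the linearized state is not integrable. For asymptotically linear SDE-driven self-exciting processes with non-negative marks, we find an explicit time $T_*$ such that the principle holds for all problems with a given expansion bound if and only if $T\le T_*$. We close with an application to log-utility.

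## 1 Introduction

In this paper, we ask when an optimal control of an SDE with self-exciting noise has to satisfy the maximum principle. The controller may act on the state and also on the rate at which shocks arrive. In contrast to the case of Poisson noise, the answer depends on the length of the time horizon.

Self-exciting point processes go back to Hawkes [11]. Eyjolfsson and Tjøstheim [6] studied a version in which the intensity solves an SDE and also determines the distribution of the next jump. Both kinds of processes model events that come in clusters, such as defaults or cyber attacks. In such applications one often wants to control the clustering itself, see Bielecki et al. [2].

For maximum principles with Brownian and Poisson noise, see Peng [16], Tang and Li [17] and Framstad et al. [7]. Martingale methods for intensity control are found in Brémaud [4]. State-dependent intensities appear in the maximum principles of Zheng and Shi [19] and Xiong and Yang [18] for partially observed systems; in [18] the intensity is bounded. Control of Hawkes jump diffusions has mostly been studied by dynamic programming, see Bensoussan and Chevalier-Roignant [1], Khabou and Talbi [14] and Li et al. [15]. The work closest to ours is Eyjolfsson and Dahl [5], who give sufficient and necessary principles for an uncontrolled self-exciting driver. Their necessary principle assumes that the derivative of the state with respect to the control is square integrable, and it takes a solution of the adjoint equation as given.

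Lipschitz conditions do not imply this integrability. The number of self-excited jumps typically has only a geometric tail, while each jump may multiply a perturbation of the state by a fixed factor. Even a linear SDE can therefore have infinite mean, see [15, Example 3.2]. In [14], this is excluded by requiring a bounded intensity or jump coefficients that do not depend on the state. We determine how the loss of moments affects the maximum principle. Under the standing conditions of Section 3, our results are as follows.

1. The principle holds, with controlled intensity, if the product of the expansion factors *in the directions without Brownian noise* has a conditional moment of some order greater than one (Theorem 1). Existence of the adjoint process is part of the conclusion. For a uniformly elliptic diffusion the condition is void.
2. If the driver is uncontrolled and the conditional first moment is infinite with positive probability, the principle fails for some linear system (Theorem 2). No càdlàg process satisfies its maximum condition, whether or not it solves the adjoint equation.
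3. For asymptotically linear SDE-driven processes with non-negative marks, the two results meet. The principle holds for all problems with a given expansion bound exactly when $T\le T_*$, with $T_*$ explicit (Theorem 3).

To our knowledge, neither a necessary principle for an unbounded controlled self-exciting intensity nor a critical horizon for the principle has appeared before.

To prove Theorem 1, we vary the control and the Brownian motion together, so that a feedback damps the perturbation of the state. An additional free variation of the Brownian motion then shows that the damping cancels from the adjoint equation. Varying the noise by Girsanov's theorem is an idea of Bismut [3], and using it to damp the forced directions comes from ergodic theory, see Hairer [8] and Hairer and Mattingly [9]. For a linear intensity, $T_*$ is the familiar moment explosion time of an affine process, compare Keller-Ressel [13].

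Section 2 describes the noise, and Section 3 the control problem and its adjoint equation. In Section 4 we state the necessary maximum principle, establish some lemmas, and prove it. Section 5 contains the counterexample and the critical horizon. In Section 6 we treat a log-utility problem with controlled excitation.

## 2 The framework: Self-exciting processes and changes of intensity

Fix $T>0$. Let $(\Omega,\mathcal F,P)$ carry an $m$-dimensional Brownian motion $B$ and an independent, non-explosive marked point process $(T_i,Y_i)_{i\ge1}$ with real marks. Let $N(dt,dy)$ be its counting measure. We write $\bar y=1+|y|$ and
$$U_t=\sum_{T_i\le t}Y_i,\qquad S_t=1+\sum_{T_i\le t}\bar Y_i .$$
Let $\mathbb G=\{\mathcal G_t\}$ be the augmented filtration of $N$, and $\mathbb F=\{\mathcal F_t\}$ that of $(B,N)$. We assume that $N$ has compensator $\kappa_t(dy)dt$ for a $\mathbb G$-predictable kernel $\kappa$. Unless otherwise stated, predictability refers to $\mathbb F$. Constants $C$ may change from line to line.

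**Definition 1** (SDE-driven self-exciting process, [5, 6]). The process $U$ is *SDE-driven* if
$$\kappa_t(dy)=\lambda_{t-}\,\nu(\lambda_{t-},dy),\qquad d\lambda_t=\mu(\lambda_t)dt+\beta\,dU_t, \tag{1}$$
where $\lambda_0>0$, $\mu$ is Lipschitz, $\beta$ is a constant and $\nu$ is a probability kernel.

This special form is not needed before Section 5.2. We change the intensity by a change of measure. For a predictable function $\varrho_t(y)>0$, put
$$L_t[\varrho]=\prod_{T_i\le t}\varrho_{T_i}(Y_i)\,\exp\Big(-\int_0^t\!\!\int(\varrho_s(y)-1)\kappa_s(dy)ds\Big).$$

**Lemma 1** (Change of intensity). *Suppose that, for constants $c_0,C>0$,*
$$\kappa_t(\mathbb R)+\int e^{c_0\bar y}\varrho_t(y)\kappa_t(dy)\le CS_{t-}\qquad dt\times P\text{-a.e.} \tag{2}$$
*Then $L=L[\varrho]$ is a martingale, and $E[L_Te^{c_1S_T}]\le e^{c_0}$ for some $c_1>0$ depending only on $c_0$, $C$ and $T$.*

*Proof.* Let $\varsigma_n=\inf\{t:S_t\ge n\}$. Up to $\varsigma_n$ we have $\int|\varrho-1|d\kappa_t\le Cn$. Since $E L_t\le1$, the stopped local martingale $L$ has integrable variation and is a martingale.

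For $0\le z\le c_0/2$ we have $e^{z\bar y}-1\le(2z/c_0)e^{c_0\bar y}$. Put $z(t)=\frac{c_0}{2}e^{-2Ct/c_0}$. The drift of $L_te^{z(t)S_t}$ is
$$L_te^{z(t)S_t}\Big(z'(t)S_t+\int(e^{z(t)\bar y}-1)\varrho_t(y)\kappa_t(dy)\Big)\le0,$$
so this process is a supermartingale. This gives the moment bound with $c_1=z(T)$. It also gives $E[L_{\varsigma_n};\varsigma_n\le T]\le e^{c_0-c_1n}\to0$, and hence $EL_T=1$. ∎

The proof uses only the compensator of $N$, so it also applies after a Girsanov change of the Brownian motion.

The measure $L_T[\varrho]P$ is equivalent to $P$. Under it, $B$ is a Brownian motion and $N$ has compensator $\varrho_t(y)\kappa_t(dy)dt$. Moreover, every local martingale is the sum of a constant, an integral with respect to $B$, and an integral with respect to the compensated measure. Under $P$, this follows from the representation theorems for $B$ and for $N$ and their independence, and the property is preserved by equivalent changes of measure. See Jacod and Shiryaev [12, Sections III.3–III.5].

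## 3 The control problem with controlled self-excitation

Let $\mathcal V$ be a compact convex subset of a Euclidean space, and let $\mathcal A$ be the set of predictable $\mathcal V$-valued processes. For $\pi\in\mathcal A$, the state $X=X^\pi\in\mathbb R^d$ solves
$$dX_t=b(t,X_t,\pi_t)dt+\sigma(t,X_t,\pi_t)dB_t+\int\gamma(t,X_{t-},\pi_t,y)N(dt,dy),\qquad X_0=x_0. \tag{3}$$
The intensity is controlled through a function $\rho>0$. We put
$$\varrho^\pi_t(y)=\rho(t,X^\pi_{t-},\pi_t,y),\qquad P^\pi=L_T[\varrho^\pi]P .$$
The problem is to maximize the performance functional
$$J(\pi)=E^\pi[R^\pi],\qquad R^\pi=\int_0^Th(t,X^\pi_t,\pi_t)dt+g(X^\pi_T). \tag{4}$$

**Assumption 1.** The functions $b,\sigma,\gamma,\rho,h$ may depend $\mathbb G$-predictably on $\omega$, and $g$ may be $\mathcal G_T$-measurable. All are jointly measurable and $C^1$ in the state and control variables $(x,u)$. With $\nabla$ denoting the derivative in $(x,u)$, the following hold.

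1. We have $|b|+|\sigma|\le C(1+|x|)$, $\ |\nabla b|+|\nabla\sigma|\le C$ and $|\nabla\gamma|+|\nabla\ln\rho|\le C\bar y$.
2. Condition (2) holds for $\varrho^\pi$, with constants independent of $\pi\in\mathcal A$.
3. We have $|h|+|\nabla h|+|g|+|\nabla g|\le W(x)$, where $W$ is continuous, $W(x')\le CW(x)$ for $|x-x'|\le1$, and $\sup_\pi E^\pi[\sup_tW(X^\pi_t)^k]<\infty$ for every $k$.

Equation (3) has a unique solution, constructed from one jump to the next, and $P^\pi$ is a probability measure by Lemma 1. Item 3 is automatic if $h$, $g$ and their derivatives are bounded. In that case no moment of $X$ is required.

**Example 1.** The choice $\rho\equiv1$ and $\gamma=\gamma_0(t,x,u)y$ gives the state equation of [5]. Item 2 then holds for the processes (1), and for Hawkes processes with any bounded kernel, provided the marks have a uniformly bounded exponential moment. To control the excitation, take $\kappa_t=\nu$ constant, let $\lambda\ge\lambda_0$ be a coordinate of the state, and let $\rho=\lambda$ on $[\lambda_0,\infty)$. Section 6 gives an instance.

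Next we separate the directions that are forced by $B$ from the others.

**Assumption 2.** There are an orthogonal projection $\Pi$ of $\mathbb R^d$, a constant $c>0$ and a Borel function $a$ with $1\le a(y)\le C\bar y$ such that, for all arguments,
$$\sigma\sigma^\top\ge c\,\Pi,\qquad \|\Pi^\perp(I+\partial_x\gamma)\Pi^\perp\|\le a(y).$$
Here $\Pi^\perp=I-\Pi$ and $\|\cdot\|$ is the operator norm.

This is no restriction, since $\Pi=0$ and $a=1+C\bar y$ are always possible. For a uniformly elliptic diffusion we may take $\Pi=I$ and $a\equiv1$. The accumulated expansion is
$$\Gamma_{s,t}=\prod_{s<T_i\le t}a(Y_i).$$

**Notation 1.** Given $\hat\pi\in\mathcal A$, we write $\hat X,\hat R,\hat P,\hat E$ for the corresponding objects. A hat on a coefficient means evaluation at $(t,\hat X_{t-},\hat\pi_t)$, and subscripts $x,u$ denote derivatives. The columns of $\sigma$ are $\sigma^j$. We put $\hat\kappa_t=\hat\rho\,\kappa_t$ and $\hat N(dt,dy)=N(dt,dy)-\hat\kappa_t(dy)dt$.

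Define $Z$ and $K$ by the martingale representation
$$\hat R=J(\hat\pi)+\int_0^TZ_t\cdot dB_t+\int_0^T\!\!\int K_t(y)\hat N(dt,dy). \tag{5}$$
Thus $K_t(y)$ is the change in expected reward caused by a shock with mark $y$. The Hamiltonian is
$$\mathcal H_t(x,u)=h+b\cdot p_{t-}+\sum_j\sigma^j\cdot q^j_t+\int\gamma\cdot\big(p_{t-}+w_t(y)\big)\hat\kappa_t(dy)+\int K_t(y)\,\rho\,\kappa_t(dy),$$
where $h,b,\sigma,\gamma,\rho$ are evaluated at $(t,x,u)$. We use only its derivatives $\partial_x\hat{\mathcal H}_t$ and $\partial_u\hat{\mathcal H}_t$ at $(\hat X_{t-},\hat\pi_t)$, defined by differentiating under the integral signs. The adjoint BSDE is
$$dp_t=-\partial_x\hat{\mathcal H}_t\,dt+q_t\,dB_t+\int w_t(y)\hat N(dt,dy),\qquad p_T=\nabla g(\hat X_T). \tag{6}$$

**Definition 2.** A *solution* of (6) consists of an adapted process $p$, càdlàg on $(0,T]$, and predictable $q,w$, such that for each $s>0$ the equation holds on $[s,T]$ and
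$$\int_s^T\Big(|q_t|^2+\int\bar y\,|w_t(y)|\hat\kappa_t(dy)\Big)dt<\infty\quad\text{a.s.}$$
The control $\hat\pi$ *satisfies the maximum principle* if, for some solution,
$$\partial_u\hat{\mathcal H}_t\cdot(u-\hat\pi_t)\le0\quad\text{for all }u\in\mathcal V,\qquad dt\times P\text{-a.e.} \tag{7}$$

## 4 A necessary maximum principle

Call a triple $(s,r,\Omega_0)$ *integrable* if $0<s<T$, $r>1$, $\Omega_0\in\mathcal F_s$ and $\hat E[\mathbf 1_{\Omega_0}\Gamma_{s,T}^r]<\infty$.

**Theorem 1** (The necessary maximum principle). *Let Assumptions 1 and 2 hold, and let $\hat\pi$ be optimal. Suppose that*
$$\text{for every }s\in(0,T)\text{ there is }r>1\text{ with }\hat E[\Gamma_{s,T}^r\mid\mathcal F_s]<\infty\text{ a.s.} \tag{8}$$
*Then (6) has exactly one solution with the following two properties.*

*(a) $\hat\sigma_t^\top p_t=Z_t$, $\ dt\times P$-a.e.*

*(b) For every integrable triple and every $r'\in(1,r)$, the variables $\mathbf 1_{\Omega_0}\Gamma_{s,\tau}|p_\tau|$ are bounded in $L^{r'}(\hat P)$ as $\tau$ ranges over the stopping times with values in $[s,T]$.*

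*This solution satisfies (7).*

**Corollary 1** (Every horizon). *Under Assumption 1, every optimal control satisfies the maximum principle, for every $T$, if Assumption 2 holds with $a\equiv1$. This is the case if $\sigma\sigma^\top\ge cI$, and also if $\gamma$ does not depend on $x$.*

Identity (a) is a form of the Clark–Haussmann formula [10]. The usual expression for $p$ as a conditional expectation of the linearized flow need not make sense here, since that flow may have infinite mean.

### 4.1 Some lemmas

Throughout this section the hypotheses of Theorem 1 are in force. We first show that the controller gains nothing by shifting the Brownian motion and reweighting accordingly.

For $\pi\in\mathcal A$ and a bounded predictable $\mathbb R^m$-valued process $\theta$, let $X^{\pi,\theta}$ solve (3) with $dB_t$ replaced by $dB_t+\theta_tdt$. Define $R^{\pi,\theta}$ and $\varrho^{\pi,\theta}$ using this state, and put
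$$L^{\pi,\theta}=\mathcal E\Big(-\int\theta\cdot dB\Big)L[\varrho^{\pi,\theta}],$$
where $\mathcal E$ is the stochastic exponential.

**Lemma 2** (Shifting the Brownian motion). *The process $L^{\pi,\theta}$ is a $P$-martingale, and*
$$E[L_T^{\pi,\theta}R^{\pi,\theta}]\le J(\hat\pi),\qquad E[L_T^{\pi,\theta}|R^{\pi,\theta}|^k]\le C_k\quad(k\ge1),$$
*with $C_k$ independent of $\pi$ and $\theta$.*

*Proof.* Let $Q=\mathcal E(-\int\theta\cdot dB)_TP$ and $B'=B+\int\theta\,dt$. By Girsanov's theorem, applied conditionally on $N$, the $Q$-law of $(B',N)$ is the $P$-law of $(B,N)$.

Suppose first that $\theta=\sum_i\theta_i\mathbf 1_{(t_i,t_{i+1}]}$ on a finite deterministic grid, with $\theta_i$ being $\mathcal F_{t_i}$-measurable. By induction over the grid, $B$ is a non-anticipating functional of $(B',N)$. Hence $\pi=\pi'(B',N)$ for a predictable functional $\pi'$. The coefficients do not depend on the Brownian path, so the $Q$-law of $(N,\pi,X^{\pi,\theta})$ is the $P$-law of $(N,\pi',X^{\pi'})$, where now $\pi'=\pi'(B,N)\in\mathcal A$. The assertions follow, and (2) holds for $\varrho^{\pi,\theta}$.

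In general, choose uniformly bounded step processes $\theta^n\to\theta$ in $L^2(dt\times P)$, and write $X^n,R^n,L^n$ for the corresponding objects. Stability of Lipschitz SDEs, applied between successive jumps, gives $X^n\to X^{\pi,\theta}$ uniformly in probability. Along a subsequence, this convergence and that of the Brownian exponentials hold almost surely.

By Fatou's lemma, (2) holds for $\varrho^{\pi,\theta}$. Lemma 1 under $Q$ then gives $EL_T^{\pi,\theta}=1$. The bound on $\nabla\ln\rho$ gives, pathwise for large $n$, $\varrho^{\pi,\theta^n}\le e^{c_0\bar y}\varrho^{\pi,\theta}$. Hence $L^n_T\to L_T^{\pi,\theta}$ a.s. by dominated convergence, and in $L^1$ by Scheffé's lemma. Also $R^n\to R^{\pi,\theta}$ a.s., so the moment bounds pass to the limit. Finally, $E[L^n_T|R^n|;|R^n|>x]\le C_2/x$ for $x>0$. Thus $L_T^nR^n$ is uniformly integrable, and the first inequality passes to the limit as well. ∎

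Next we consider linear equations with a strong damping in the range of $\Pi$:
$$d\xi_t=\big(A^0_t\xi_t+f^0_t-S_t^2\,\Pi\xi_t\big)dt+\sum_{j=1}^m\big(A^j_t\xi_t+f^j_t\big)dB^j_t+\int\big(\tilde A_t(y)\xi_{t-}+\tilde f_t(y)\big)N(dt,dy). \tag{9}$$
The coefficients are predictable and satisfy, for $0\le j\le m$,
$$|A^j|+|f^j|\le C,\qquad|\tilde A|+|\tilde f|\le C\bar y,\qquad\|\Pi^\perp(I+\tilde A)\Pi^\perp\|\le a(y). \tag{10}$$

**Lemma 3** (The damped equation). *Let $\tau\le T$ be a stopping time, and let $\xi$ solve (9) on $[\tau,T]$ with $|\xi_\tau|\le1$. Then, for every $k\ge1$,*
$$\hat E\Big[\sup_{\tau\le t\le T}\big(|\xi_t|/\Gamma_{\tau,t}\big)^k\Big]\le C_k .$$
*The constant is independent of $\tau$, and depends on the coefficients only through (10).*

*Proof.* Fix an integer $k\ge1$. For $\delta\in(0,1)$, to be chosen later, put
$$V=\delta^{-1}+|\Pi^\perp\xi|^2+\delta|\Pi\xi|^2,\qquad\chi=|\Pi\xi|^2/V\le\delta^{-1}.$$
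Let primes denote values just after a jump with mark $y$. By (10),
$$|\Pi^\perp\xi'|\le a(y)|\Pi^\perp\xi|+C\bar y(|\Pi\xi|+1),\qquad|\Pi\xi'|\le C\bar y(|\xi|+1).$$
We square these and use
$$|\Pi^\perp\xi|(|\Pi\xi|+1)\le\delta^{1/2}|\Pi^\perp\xi|^2+\delta^{-1/2}(|\Pi\xi|^2+1)\le V(\delta^{1/2}+\delta^{-1/2}\chi).$$
The result, with $C$ independent of $\delta$, is
$$V'\le V\big(a(y)^2+C\bar y^2(\delta^{1/2}+\delta^{-1/2}\chi)\big).$$
Put $M_t=(V_t/\Gamma_{\tau,t}^2)^k$. Since $a\ge1$ and $\chi\le\delta^{-1}$,
$$M'/M-1\le\bar y^{2k}\big(C_k\delta^{1/2}+C_{k,\delta}\chi\big).$$

Between jumps, $V$ has drift at most $C_\delta V-2\delta S^2|\Pi\xi|^2$, and its quadratic variation has density at most $C_\delta V^2$. By (2), $\int\bar y^{2k}\hat\kappa_t(dy)\le C_kS_{t-}$. So the $\hat P$-drift of $M$, divided by $M$, is at most
$$C_{k,\delta}+C_k\delta^{1/2}S+\big(C_{k,\delta}S-2k\delta S^2\big)\chi\ \le\ C'_{k,\delta}+C_k\delta^{1/2}S .$$
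Hence
$$\bar M_t=M_t\exp\Big(-\int_\tau^t\big(C'_{k,\delta}+C_k\delta^{1/2}S_s\big)ds\Big)$$
is a non-negative supermartingale with $\bar M_\tau\le(1+\delta^{-1})^k$. The maximal inequality gives $\hat P(\sup\bar M\ge x)\le C_{k,\delta}/x$, and so $\hat E[\sup\bar M^{1/2}]\le C_{k,\delta}$.

Choose $\delta$ so that $C_k\delta^{1/2}T\le c_1$. The Cauchy–Schwarz inequality and Lemma 1 then bound $\hat E[\sup M^{1/4}]$. As $V\ge\delta|\xi|^2$, this proves the claim with exponent $k/2$, and $k$ was arbitrary. ∎

From now on, $\Xi$ denotes a non-negative random variable that may change from line to line. Each of its $\hat P$-moments is bounded, uniformly in the stopping times and in the parameter $\varepsilon$ below. Examples are $S_T$ and $\sup_tW(\hat X_t)$.

Let $G_t=\hat\sigma_t^+\Pi$, where $\hat\sigma^+$ is the Moore–Penrose inverse. By Assumption 2, $\hat\sigma G=\Pi$ and $\|G\|\le c^{-1/2}$. Put
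$$\varphi^x_t=\hat h_x+\int K_t\hat\rho_x\,d\kappa_t,\qquad\varphi^u_t=\hat h_u+\int K_t\hat\rho_u\,d\kappa_t,\qquad\varphi_t=\varphi^x_t+S_{t-}^2G_t^\top Z_t .$$
Since $\hat R$ has all moments, so does $\int_0^T(|Z_t|^2+\int K_t^2d\hat\kappa_t)dt$, by the Burkholder–Davis–Gundy (BDG) inequalities. The bound $|\nabla\rho|\le C\bar y\rho$, condition (2) and the Cauchy–Schwarz inequality therefore give
$$\int_0^T\big(|\varphi_t|+|\varphi^u_t|\big)dt\le\Xi. \tag{11}$$

The damped adjoint equation is
$$dp_t=-\Big(\partial_x\hat{\mathcal H}_t+S_t^2\big(G_t^\top Z_t-\Pi p_t\big)\Big)dt+q_t\,dB_t+\int w_t(y)\hat N(dt,dy),\qquad p_T=\nabla g(\hat X_T). \tag{12}$$
Written out, the expression in the large parentheses is
$$\mathcal D_t=\varphi_t+(\hat b_x-S_t^2\Pi)^\top p_t+\sum_j(\hat\sigma^j_x)^\top q^j_t+\int\hat\gamma_x^\top\big(p_t+w_t(y)\big)\hat\kappa_t(dy).$$

**Lemma 4** (The damped adjoint equation). *Equation (12) has exactly one solution, in the sense of Definition 2, with property (b).*

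*Proof.* For a stopping time $\tau$, let $\Phi_{\tau,t}$ be the matrix solution of (9) with $\Phi_{\tau,\tau}=I$, with no inhomogeneous terms, and with
$$A^0=\hat b_x,\qquad A^j=\hat\sigma_x^j,\qquad\tilde A=\hat\gamma_x. \tag{13}$$
Put
$$\Theta_\tau=\Phi_{\tau,T}^\top\nabla g(\hat X_T)+\int_\tau^T\Phi_{\tau,t}^\top\varphi_t\,dt .$$
By Lemma 3 and (11), $|\Theta_\tau|\le\Gamma_{\tau,T}\,\Xi$. Fix an integrable triple and work on $\Omega_0$. We construct $p$ such that
$$p_\tau=\hat E[\Theta_\tau\mid\mathcal F_\tau]\quad\text{for all stopping times }\tau\in[s,T]. \tag{14}$$
This gives $\Gamma_{s,\tau}|p_\tau|\le\hat E[\Gamma_{s,T}\Xi\mid\mathcal F_\tau]$, and (b) follows from Hölder's inequality.

The matrix $\Phi$ may become singular at a jump, so we proceed between jumps. Let $\tau_0=s$, and let $\tau_{i+1}$ be the minimum of $T$ and the first jump time after $\tau_i$. Let $M^i_t=\hat E[\Theta_{\tau_i}\mid\mathcal F_t]$. For $\tau\ge\tau_i$, the flow property gives
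$$M^i_\tau=\Phi_{\tau_i,\tau}^\top\,\hat E[\Theta_\tau\mid\mathcal F_\tau]+\int_{\tau_i}^\tau\Phi_{\tau_i,t}^\top\varphi_t\,dt. \tag{15}$$
On $[\tau_i,\tau_{i+1})$, the matrix $\Phi_{\tau_i,t}$ solves a linear equation without jumps. It is therefore invertible there, and so is its left limit at $\tau_{i+1}$. On this interval, define
$$p_t=(\Phi_{\tau_i,t}^\top)^{-1}\Big(M_t^i-\int_{\tau_i}^t\Phi_{\tau_i,t'}^\top\varphi_{t'}\,dt'\Big),$$
and set $p_T=\nabla g(\hat X_T)$. Then $p$ is càdlàg and satisfies (14).

By martingale representation, $p$ is an Itô process between the jumps of $N$, and by (15) it has no jump at $T$. The representation property also gives $\mathcal F_{T_n}=\mathcal F_{T_n-}\vee\sigma(Y_n)$ on $\{T_n\le T\}$. Hence the jump of $p$ at $T_n$ equals $w_{T_n}(Y_n)$ for a predictable function $w$. By (b) and $\bar Y_n\le S_T$,
$$\hat E\big[\mathbf 1_{\Omega_0}\bar Y_n|p_{T_n}|;\ s<T_n\le T\big]<\infty\quad\text{for each }n .$$
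By compensation and non-explosion, $\int_s^T\!\int\bar y\,|p_{t-}+w_t|\,d\hat\kappa_tdt<\infty$ a.s. Therefore
$$dp_t=\eta_tdt+q_tdB_t+\int w_t(y)\hat N(dt,dy)$$
for some $\eta$, with the integrability required in Definition 2.

By the product rule, the drift of $\Phi_{\tau_i,t}^\top p_t+\int_{\tau_i}^t\Phi^\top\varphi$ is $\Phi_{\tau_i,t}^\top(\eta_t+\mathcal D_t)$. This process is the martingale $M^i$, so $\eta=-\mathcal D$ on $[\tau_i,\tau_{i+1})$. This proves (12) on $[s,T]\times\Omega_0$.

By (8), for each $s$ the sets $\Omega_0=\{\hat E[\Gamma^r_{s,T}\mid\mathcal F_s]\le n\}$ exhaust $\Omega$. By (14), the processes obtained from different triples agree, so they define a solution on $(0,T]$.

Conversely, for any solution, $\Phi_{s,t}^\top p_t+\int_s^t\Phi^\top\varphi$ is a local martingale. Under (b), it is of class (D) on $\Omega_0$ by Lemma 3. Hence $p_s=\hat E[\Theta_s\mid\mathcal F_s]$ for every $s>0$. This determines $p$, and then $q$ and $w$. ∎

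We now compute the first variation of the performance along damped perturbations.

**Lemma 5** (The first variation). *Fix an integrable triple. Let $v=\pi-\hat\pi$ with $\pi\in\mathcal A$, and let $\zeta$ be a predictable $\mathbb R^m$-valued process with $\zeta$ and $\hat\sigma\zeta$ bounded. Suppose that $v$ and $\zeta$ vanish outside $(s,T]\times\Omega_0$. Let $\xi$ solve (9) with $\xi_s=0$, with the matrices (13), and with*
$$f^0=\hat b_uv+\hat\sigma\zeta,\qquad f^j=\hat\sigma^j_uv,\qquad\tilde f=\hat\gamma_uv .$$
*Then*
$$\hat E\Big[\nabla g(\hat X_T)\cdot\xi_T+\int_s^T\big(\varphi_t\cdot\xi_t+\varphi^u_t\cdot v_t-Z_t\cdot\zeta_t\big)dt\Big]\le0. \tag{16}$$

*Proof.* Choose $r_1\in(1,r)$ and $\delta\in(0,1)$ with $(1-\delta)r_1>1$.

*Step 1: The perturbation.* For $0<\varepsilon<1$, let $\pi^\varepsilon=\hat\pi+\varepsilon v\in\mathcal A$. Define $X^\varepsilon=X^{\pi^\varepsilon,\theta^\varepsilon}$ by the feedback
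$$\theta^\varepsilon_t=\mathbf 1_{\{s<t\le\tau_\varepsilon\}}\Big(\varepsilon\zeta_t-S_{t-}^2G_t\big(X^\varepsilon_{t-}-\hat X_{t-}\big)\Big),$$
where, with $\inf\emptyset=\infty$,
$$\tau_\varepsilon=\inf\big\{t\in[s,T]:\ S_t^2\big(\varepsilon+|X_t^\varepsilon-\hat X_t|\big)\ge\varepsilon^\delta\big\}.$$
The closed-loop equation is locally Lipschitz, and its solution stays within distance one of $\hat X$ before $\tau_\varepsilon$. So $X^\varepsilon$ is well defined. Also $|\theta^\varepsilon|\le C\varepsilon^\delta$, so Lemma 2 applies.

On $[s,\tau_\varepsilon\wedge T]$, put $\xi^\varepsilon=(X^\varepsilon-\hat X)/\varepsilon$. If $\sigma^\varepsilon$ denotes $\sigma$ along the perturbed pair, then on this interval
$$\varepsilon^{-1}\sigma^\varepsilon\theta^\varepsilon=\hat\sigma\zeta-S^2\Pi\xi^\varepsilon+\varepsilon^{-1}(\sigma^\varepsilon-\hat\sigma)\theta^\varepsilon .$$
Hence $\xi^\varepsilon$ solves an equation of the form (9). Its coefficients are those of $\xi$, with two changes. The derivatives are averaged over the segment from $(\hat X_{t-},\hat\pi_t)$ to $(X^\varepsilon_{t-},\pi^\varepsilon_t)$, and the last term above adds $O(\varepsilon^\delta)$ to $A^0$ and $f^0$. After $\tau_\varepsilon$, we continue $\xi^\varepsilon$ with the coefficients of $\xi$.

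The bounds (10) hold uniformly in $\varepsilon$. The segments have length $O(\varepsilon^\delta)$, so the coefficients converge pointwise to those of $\xi$. Until $S$ reaches a given level, the damping and $\int\bar y^2d\hat\kappa_t$ are bounded, and the usual $L^2$ Gronwall estimate applies. It follows that $\sup_t|\xi^\varepsilon_t-\xi_t|\to0$ in probability.

Since $\xi^\varepsilon=0$ outside $\Omega_0$, Lemma 3 gives
$$D_\varepsilon:=S_T^2\big(1+\sup_t|\xi_t^\varepsilon|\big)\le\big(1+\mathbf 1_{\Omega_0}\Gamma_{s,T}\big)\Xi .$$
So $D_\varepsilon$ is bounded in $L^{r_1}(\hat P)$. On $\{\tau_\varepsilon\le T\}$ we have $D_\varepsilon\ge\varepsilon^{\delta-1}$, and therefore
$$\hat P(\tau_\varepsilon\le T)\le C\varepsilon^{(1-\delta)r_1}. \tag{17}$$

*Step 2: The likelihood ratio.* Put $\Lambda^\varepsilon=L^{\pi^\varepsilon,\theta^\varepsilon}/L[\varrho^{\hat\pi}]$ and $\varrho^\varepsilon=\varrho^{\pi^\varepsilon,\theta^\varepsilon}/\hat\rho$. Then $\Lambda^\varepsilon$ is a $\hat P$-martingale, equal to one on $[0,s]$, and
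$$d\Lambda^\varepsilon_t=\Lambda^\varepsilon_{t-}\Big(-\theta_t^\varepsilon\cdot dB_t+\int\big(\varrho_t^\varepsilon(y)-1\big)\hat N(dt,dy)\Big).$$
For $s<t\le\tau_\varepsilon\wedge T$,
$$|\ln\varrho^\varepsilon_t(y)|\le C\bar y\,\varepsilon\big(1+|\xi^\varepsilon_{t-}|\big)\le C\bar y\,\varepsilon^\delta S_{t-}^{-2}. \tag{18}$$

Fix $k\ge2$. For small $\varepsilon$, (2) and (18) give
$$\int\big(|(\varrho^\varepsilon)^k-1|+k|\varrho^\varepsilon-1|\big)d\hat\kappa_t\le C_k$$
on this interval. Hence $e^{-C_kt}(\Lambda^\varepsilon_{t\wedge\tau_\varepsilon})^k$ is a supermartingale for a suitable $C_k$. By Doob's inequality, $\Lambda^*_\varepsilon=\sup_{t\le\tau_\varepsilon\wedge T}\Lambda_t^\varepsilon$ satisfies
$$\limsup_{\varepsilon\to0}\hat E[(\Lambda_\varepsilon^*)^k]<\infty\quad\text{for every }k. \tag{19}$$

Let $\ell^\varepsilon_t=(\Lambda^\varepsilon_{t\wedge\tau_\varepsilon}-1)/\varepsilon$. By (18) and $|\theta^\varepsilon|\le C\varepsilon D_\varepsilon$,
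$$[\ell^\varepsilon]_T^{1/2}\le C\Lambda^*_\varepsilon D_\varepsilon S_T\,e^{C\varepsilon^\delta S_T}.$$
Fix $r_2\in(1,r_1)$. By (19), Lemma 1 and the BDG inequality, $\ell_T^\varepsilon$ is bounded in $L^{r_2}(\hat P)$ for small $\varepsilon$.

With all time integrals over $(s,\tau_\varepsilon\wedge T]$, we have
$$\ln\Lambda^\varepsilon_{\tau_\varepsilon\wedge T}=-\int\theta^\varepsilon\cdot dB-\frac12\int|\theta^\varepsilon|^2dt+\iint\ln\varrho^\varepsilon\,dN-\iint(\varrho^\varepsilon-1)\,d\hat\kappa_tdt .$$
Divide by $\varepsilon$ and use Step 1. In the last term, dominated convergence applies by (2) and (18). We find that $\ell_T^\varepsilon\to\ell_T$ in probability, where
$$\ell_t=-\int_s^t\big(\zeta-S^2G\xi\big)\cdot dB+\int_s^t\!\!\int\frac{\hat\rho_x\cdot\xi_-+\hat\rho_u\cdot v}{\hat\rho}\,d\hat N .$$

*Step 3: The event $\{\tau_\varepsilon\le T\}$ is negligible.* Write $R^\varepsilon=R^{\pi^\varepsilon,\theta^\varepsilon}$. By Hölder's inequality, Lemma 2, optional stopping and (19),
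$$\hat E\big[\Lambda_T^\varepsilon|R^\varepsilon|;\tau_\varepsilon\le T\big]\le C_k\,\hat E\big[\Lambda^\varepsilon_{\tau_\varepsilon};\tau_\varepsilon\le T\big]^{1-1/k}\le C_k\,\hat P(\tau_\varepsilon\le T)^{(1-1/k)^2}.$$
For large $k$, this is $o(\varepsilon)$ by (17). In the same way, $\hat E[|\hat R|;\tau_\varepsilon\le T]=o(\varepsilon)$.

*Step 4: The limit.* Lemma 2 gives $\hat E[\Lambda_T^\varepsilon R^\varepsilon-\hat R]\le0$. By Step 3,
$$\limsup_{\varepsilon\to0}\hat E\Big[\ell_T^\varepsilon R^\varepsilon+\frac{R^\varepsilon-\hat R}{\varepsilon};\ \tau_\varepsilon>T\Big]\le0 .$$
On $\{\tau_\varepsilon>T\}$, the two states stay within distance one. So $|R^\varepsilon|\le\Xi$ and $|R^\varepsilon-\hat R|\le\varepsilon D_\varepsilon\Xi$ there, by item 3 of Assumption 1. The variables under the expectation are thus uniformly integrable as $\varepsilon\to0$, and
$$\hat E\Big[\ell_T\hat R+\nabla g(\hat X_T)\cdot\xi_T+\int_s^T\big(\hat h_x\cdot\xi+\hat h_u\cdot v\big)dt\Big]\le0 .$$

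Finally, $[\ell]_T^{1/2}\le CS_T^2(1+\sup|\xi|)\in L^{r_1}(\hat P)$, and the martingale in (5) has all moments. So $\hat E[\ell_T\hat R]$ is the expected covariation of the two martingales:
$$\hat E[\ell_T\hat R]=\hat E\int_s^T\Big(-Z\cdot\zeta+S^2Z\cdot G\xi+\int K\big(\hat\rho_x\cdot\xi+\hat\rho_u\cdot v\big)d\kappa_t\Big)dt .$$
Inserting this gives (16). ∎

### 4.2 Proof of the necessary maximum principle

*Proof of Theorem 1.* Let $(p,q,w)$ be given by Lemma 4, and form the Hamiltonian with it. Fix an integrable triple, and let $O_n$ be the predictable subset of $(s,T]\times\Omega_0$ on which
$$|\partial_u\hat{\mathcal H}_t|+|\hat\sigma_t|+|p_{t-}|+|Z_t|\le n .$$
Take $v,\zeta,\xi$ as in Lemma 5, with $v$ and $\zeta$ vanishing outside $O_n$.

By (9), (12) and the product rule, the drift of $p\cdot\xi$ is
$$-\varphi\cdot\xi+p\cdot f^0+\sum_jq^j\cdot f^j+\int(p+w)\cdot\tilde f\,d\hat\kappa=-\varphi\cdot\xi+\big(\partial_u\hat{\mathcal H}-\varphi^u\big)\cdot v+\hat\sigma^\top p\cdot\zeta .$$
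This drift is $dt\times\hat P$-integrable, by (11), Lemma 3 and the definition of $O_n$. Moreover,
$$|p_\tau\cdot\xi_\tau|\le\mathbf 1_{\Omega_0}\Gamma_{s,\tau}|p_\tau|\,\Xi,$$
so $p\cdot\xi$ is of class (D) by (b). Hence $\hat E[\nabla g(\hat X_T)\cdot\xi_T]$ is the expected integral of the drift, and (16) becomes
$$\hat E\int_s^T\Big(\partial_u\hat{\mathcal H}_t\cdot v_t+\big(\hat\sigma_t^\top p_t-Z_t\big)\cdot\zeta_t\Big)dt\le0. \tag{20}$$

First take $v=0$ and $\zeta=\mathbf 1_{O_n}(\hat\sigma^\top p_--Z)$. This gives $\hat\sigma^\top p=Z$ a.e. on $O_n$. By (8), countably many such sets cover $(0,T]\times\Omega$ up to a null set, so (a) holds. Since $\Pi=G^\top\hat\sigma^\top$, it follows that
$$G^\top Z-\Pi p=G^\top\big(Z-\hat\sigma^\top p\big)=0 .$$
The damping term in (12) therefore vanishes, and $(p,q,w)$ solves (6). By the same identity, any solution of (6) with property (a) solves (12). Uniqueness now follows from Lemma 4.

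Next, fix $u\in\mathcal V$ and take $\zeta=0$. Let $v=u-\hat\pi$ on the part of $O_n$ where $\partial_u\hat{\mathcal H}\cdot(u-\hat\pi)>0$, and $v=0$ elsewhere. By (20), this part is a null set. Letting $u$ run through a countable dense subset of $\mathcal V$ gives (7). ∎

Corollary 1 follows because $\Gamma\equiv1$ when $a\equiv1$.

## 5 The critical horizon

### 5.1 Failure of the maximum principle

The next result is a converse to Theorem 1, up to the difference between $r>1$ and $r=1$.

**Theorem 2** (Failure of the maximum principle). *Let $\rho\equiv1$, let (2) hold with $\varrho\equiv1$, and let $1\le a(y)\le C\bar y$. Suppose that, for some $s\in(0,T)$,*
$$P\big(E[\Gamma_{s,T}\mid\mathcal F_s]=\infty\big)>0 .$$
*Then there are non-negative functions $b_0,h_0\in C^\infty[0,T]$ and a $\mathbb G$-martingale $M$ with values in $[0,1]$ such that the following holds. The problem with $\mathcal V=[0,1]$, $X_0=0$ and*
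$$dX_t=b_0(t)\pi_t\,dt+X_{t-}\int\big(a(y)-1\big)N(dt,dy),\qquad J(\pi)=E\Big[\int_0^Th_0(t)M_{t-}\pi_t\,dt-\tanh X_T\Big] \tag{21}$$
*satisfies Assumptions 1 and 2, with $\Pi=0$ and the given $a$. It has optimal controls, and none of them satisfies (7) with any process $p$ that is càdlàg on $(0,T]$.*

*Proof.* Since $B$ and $N$ are independent, conditioning a $\mathcal G_T$-measurable variable on $\mathcal F_t$ or on $\mathcal G_t$ gives the same result. Using a regular conditional distribution, put
$$\Psi(x)=E[\tanh(x\Gamma_{s,T})\mid\mathcal G_s],\qquad x\ge0 .$$
This function is concave and increasing, with $\Psi(0)=0$ and $\Psi(x)\ge\tanh x$. As $x\downarrow0$, the ratio $\Psi(x)/x$ increases to $E[\Gamma_{s,T}\mid\mathcal G_s]$. We can therefore choose numbers $x_n>0$ so small that
$$\Omega_1=\bigcap_{n\ge1}\big\{\Psi(x_n)\ge n2^{n+1}x_n\big\}$$
has positive probability. Put $M_t=P(\Omega_1\mid\mathcal G_t)$.

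Choose smooth functions $b_n\ge0$, $n\ge1$, none identically zero, with disjoint supports in $(s/2,s)$ and $\int b_n\,dt\le x_n$. Take them so small that $b_0=\sum_{n\ge1}b_n$ and $h_0=\sum_{n\ge1}nb_n$ are smooth. Assumptions 1 and 2 are then immediate.

Let $\pi\in\mathcal A$ and $I_n=\int b_n\pi\,dt$. Then $I_n\le x_n$, and $I_n\le X_s$ because $a\ge1$. By concavity of $\Psi$, on $\Omega_1$ we have
$$\int h_0\pi\,dt=\sum_nnI_n\le\sum_n2^{-n-1}\Psi(I_n)\le\tfrac12\Psi(X_s).$$
Since $X_T=X_s\Gamma_{s,T}$, we obtain
$$J(\pi)=E\Big[\mathbf 1_{\Omega_1}\int h_0\pi\,dt\Big]-E[\Psi(X_s)]\le-\tfrac12E[\Psi(X_s)]\le0=J(0).$$
So the optimal controls are exactly those that vanish a.e. on $\{b_0>0\}$.

Here $\partial_u\hat{\mathcal H}_t=h_0(t)M_{t-}+b_0(t)p_{t-}$. For an optimal control, (7) with $u=1$ thus requires
$$p_{t-}\le-nM_{t-}\quad\text{a.e. on }\{b_n>0\},\ \text{for every }n .$$
On $\Omega_1$, the non-negative martingale $M$ ends at one, so its paths are a.s. bounded away from zero. Hence $p$ is unbounded on $[s/2,s]$ with positive probability, which is impossible for a càdlàg process. ∎

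If we add $\sigma_0dB_t$ to the state equation in (21), Corollary 1 restores the maximum principle for every $\sigma_0\neq0$. The linearized flow is still $\Gamma$, and it is still not integrable.

### 5.2 The exact horizon for SDE-driven processes

For a general driver, Theorems 1 and 2 leave a borderline case open. We now close the gap for the processes (1), allowing a nonlinear drift and marks whose law depends on the intensity.

**Assumption 3.** The data in (1) satisfy the following.

1. We have $\beta>0$ and $\mu(\lambda_0)\ge0$, and $\mu(\lambda)/\lambda\to-\alpha\in\mathbb R$ as $\lambda\to\infty$.
2. The laws $\nu(\lambda,\cdot)$, $\lambda\ge\lambda_0$, are carried by $[0,\infty)$ and converge weakly to a law $\nu_\infty$ as $\lambda\to\infty$. For some $y_0>0$, $\inf_\lambda\nu(\lambda,[y_0,\infty))>0$.
3. The number $z_*=\sup\{z:\int e^{\beta zy}\nu_\infty(dy)<\infty\}\le\infty$ is positive, and $\sup_\lambda\int e^{\beta zy}\nu(\lambda,dy)<\infty$ for every $z<z_*$.

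Then $\lambda_0\le\lambda_t\le CS_t$, and (2) holds with $\varrho\equiv1$. For a continuous function $a$ with $1\le a\le C\bar y$, define
$$F(z)=\int a(y)e^{\beta zy}\nu_\infty(dy)-1-\alpha z,\qquad T_*=\int_0^{z_*}\frac{dz}{F(z)^+}\in(0,\infty],$$
with the convention $1/0=\infty$.

We say that the excitation under $\hat\pi$ is *dominated* by (1) if
$$\hat\kappa_t(dy)\le\hat\lambda_{t-}\nu(\hat\lambda_{t-},dy),\qquad d\hat\lambda_t=\hat\mu_tdt+\hat\beta_tdU_t,$$
for a process $\hat\lambda\ge\lambda_0$ and predictable coefficients with $\hat\mu_t\le\mu(\hat\lambda_{t-})$ and $0\le\hat\beta_t\le\beta$. This includes the uncontrolled process (1), as well as controls that reduce its excitation.

**Theorem 3** (The critical horizon). *Let Assumption 3 hold, and let $a$ be as above.*

*(i) Let $T\le T_*$. In any problem satisfying Assumptions 1 and 2 with this $a$, every optimal control whose excitation is dominated by (1) satisfies the maximum principle.*

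*(ii) Let $T>T_*$. Then the conclusion of Theorem 2 holds for the driver (1). If $\nu(\lambda,\cdot)$ does not depend on $\lambda$, one can take $M\equiv1$, so that all the data are deterministic.*

*In particular, for the uncontrolled driver (1), the maximum principle is necessary in all problems satisfying Assumptions 1 and 2 with this $a$ if and only if $T\le T_*$.*

*Proof.* (i) We verify (8). Let $s>0$, so that $T-s<T_*$. By monotone convergence, there are $z_1<z_*$ and $\eta>0$ with $\int_0^{z_1}dz/(F^++\eta)>T-s$. Hence the solution of
$$\psi'=F(\psi)^++\eta,\qquad\psi(0)=0,$$
stays in $[0,z_1]$ up to time $T-s$. Put
$$F_{\lambda,r}(z)=\int a(y)^re^{\beta zy}\nu(\lambda,dy)-1+z\mu(\lambda)/\lambda .$$
By Assumption 3, these functions are bounded and Lipschitz in $(z,r)\in[0,z_1]\times[1,2]$, uniformly in $\lambda\ge\lambda_0$. Weak convergence and uniform integrability give $F_{\lambda,1}\to F$ as $\lambda\to\infty$, pointwise and hence uniformly on $[0,z_1]$. So there are $r>1$ and $C$ with
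$$\lambda F_{\lambda,r}(z)\le\lambda\big(F(z)+\eta\big)+C\qquad(\lambda\ge\lambda_0,\ 0\le z\le z_1).$$

Consider $\Gamma_{s,t}^r\exp(\psi(T-t)\hat\lambda_t-Ct)$ for $s\le t\le T$. Since $\psi\ge0$, $a\ge1$ and the marks are non-negative, domination shows that its drift, divided by its value, is at most
$$-\psi'(T-t)\hat\lambda_t-C+\hat\lambda_tF_{\hat\lambda_t,r}\big(\psi(T-t)\big)\le0 .$$
It is therefore a supermartingale, and $\hat E[\Gamma_{s,T}^r\mid\mathcal F_s]\le e^{z_1\hat\lambda_s+CT}$. Theorem 1 applies.

(ii) Write $E_\lambda$ for the expectation when the intensity starts at $\lambda\ge\lambda_0$. We show that
$$E_\lambda[\Gamma_{0,t_1+t_2}]=\infty\qquad\text{whenever }t_1>0\text{ and }t_2>T_*. \tag{22}$$

*Step 1: $F$ is positive.* Regard $F$ as a function on $[0,\infty)$, equal to $+\infty$ beyond $z_*$. The function $F(z)+\alpha z$ is non-decreasing. If $F(z_0)\le0$ for some $z_0>0$, then $F(z)\le|\alpha|(z_0-z)$ for $z<z_0$. If $F(0)\le0$, then $F(z)\le Cz$ near zero. Either case contradicts $T_*<\infty$.

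*Step 2: A lower bound.* We claim that for every $z_1>0$ there is $c'>0$ with
$$E_\lambda[\Gamma_{0,t_2}]\ge c'e^{z_1\lambda}\qquad\text{for all }\lambda\ge\lambda_0. \tag{23}$$
For $n\ge1$, put
$$f_n(z,y)=\min\big(a(y)e^{\beta zy},n\big),\qquad F_n(z)=\int f_n(z,y)\nu_\infty(dy)-1-\alpha z .$$
The continuous functions $F_n$ increase to $F>0$. By compactness, they are bounded away from zero on $[0,z_1]$ for large $n$, and $\int_0^{z_1}dz/F_n\to\int_0^{z_1}dz/F\le T_*$. So we can fix $n$ and $\eta>0$ such that $F_n>\eta$ on $[0,z_1]$ and
$$t_3:=\int_0^{z_1}\frac{dz}{F_n(z)-\eta}<t_2 .$$
Let $z'(t)=-(F_n(z(t))-\eta)$ with $z(0)=z_1$, so that $z(t_3)=0$. As in (i), weak convergence gives a constant $C$ with
$$\lambda\int\big(f_n(z,y)-1\big)\nu(\lambda,dy)+z\mu(\lambda)\ge\lambda\big(F_n(z)-\eta\big)-C \tag{24}$$
for $\lambda\ge\lambda_0$ and $0\le z\le z_1$.

Let $L=L[\varrho]$ with $\varrho_t(y)=f_n(z(t),y)$. This is a martingale by Lemma 1. Integration by parts gives
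$$\sum_{T_i\le t_3}\beta z(T_i)Y_i=-z_1\lambda-\int_0^{t_3}\big(z'(t)\lambda_t+z(t)\mu(\lambda_t)\big)dt .$$
Together with $f_n\le ae^{\beta zy}$ and (24), this yields
$$\ln L_{t_3}\le\ln\Gamma_{0,t_3}-z_1\lambda+Ct_3 .$$
Since $E_\lambda L_{t_3}=1$ and $\Gamma_{0,t_2}\ge\Gamma_{0,t_3}$, the bound (23) follows.

*Step 3: The tail of the intensity.* Let $N'_t$ count the jumps with mark at least $y_0$. Since $\mu(\lambda)\ge-C\lambda$ on $[\lambda_0,\infty)$, we have $\lambda_t\ge c_2(1+N'_t)$ for $t\le t_1$, with $c_2>0$. So the intensity of $N'$ is at least $c_3(1+N'_{t-})$ for some $c_3>0$. Comparison with a Yule process of rate $c_3$ gives $P_\lambda(N'_{t_1}\ge k)\ge(1-e^{-c_3t_1})^k$. Hence $E_\lambda[e^{z_1\lambda_{t_1}}]=\infty$ for large $z_1$. The Markov property and (23) now give (22).

By (22), $E[\Gamma_{s,T}\mid\mathcal F_s]=\infty$ a.s. for $0<s<T-T_*$, and Theorem 2 applies.

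Finally, suppose that $\nu$ does not depend on $\lambda$. Construct the processes with different initial intensities by thinning the same marked Poisson measure. The order of the intensities is preserved, so each process has all the jumps of the one started at $\lambda_0$. In the proof of Theorem 2, we thus have $\Psi(x)\ge E_{\lambda_0}[\tanh(x\Gamma_{0,T-s})]$. The right side is deterministic, and has infinite slope at zero by (22). We can therefore choose the $x_n$ so that $P(\Omega_1)=1$. ∎

**Example 2** (Hawkes process). Let all marks equal one, let $\mu(\lambda)=\alpha(\lambda_0-\lambda)$, and let $a>1$ be constant. Then $F(z)=ae^{\beta z}-1-\alpha z$. For $\alpha=0$,
$$T_*=\frac1\beta\ln\frac a{a-1}.$$
In the stable case $\beta<\alpha$, the horizon $T_*$ is finite exactly when $a>\frac\alpha\beta e^{\beta/\alpha-1}$. So the maximum principle can fail even when the Hawkes process is subcritical.

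## 6 Application: Log-utility with controlled excitation

We consider a variant of the consumption problem in [5], in which the agent can also reduce contagion. Let $X^1$ be log-wealth and $X^2=\lambda$ the intensity. The controls are the relative consumption rate $\pi^1\in[c_-,c_+]\subset(0,\infty)$ and the prevention effort $\pi^2\in[0,1]$. With $m=1$ and $\alpha,\beta>0$, let
$$dX^1_t=(\alpha_0-\pi^1_t)dt+\sigma_0\,dB_t+\gamma_0(X^1_{t-})\,dU_t,\qquad d\lambda_t=\alpha(\lambda_0-\lambda_t)dt+\beta(1-\pi_t^2)\,dU_t .$$
Here $\gamma_0$ is bounded and $C^1$ with bounded derivative. The marks have a law $\nu\neq\delta_0$ on $[0,\infty)$ with some exponential moment. For constants $\vartheta,k_0>0$, the performance functional is
$$J(\pi)=E^\pi\Big[\int_0^T\Big(\ln\pi_t^1+X_t^1-\frac{k_0}2(\pi_t^2)^2\Big)dt+\vartheta X^1_T\Big].$$

Take $\kappa_t=\nu$. Let $\rho$ be a positive $C^1$ function of $\lambda$ that equals $\lambda$ on $[\lambda_0,\infty)$ and is constant on $(-\infty,0]$. We have $\lambda_0\le\lambda_t\le CS_t$ and $\sup|X^1|\le C(S_T+\sup|B|)$. By Lemma 1, Assumption 1 holds with $W=C(1+|x^1|)$.

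If $\sigma_0\ne0$, Assumption 2 holds with $\Pi=\operatorname{diag}(1,0)$ and $a\equiv1$, although the diffusion is degenerate and the jumps may expand log-wealth. So Theorem 1 applies on every horizon, and $p^1=Z/\sigma_0$. The Hamiltonian is concave in the control. By (7), any optimal control satisfies, a.e.,
$$\hat\pi^1_t=\operatorname*{arg\,max}_{c_-\le u\le c_+}\big(\ln u-u\,p^1_t\big),\qquad\hat\pi^2_t=\operatorname{proj}_{[0,1]}\Big(-\frac{\beta\hat\lambda_{t-}}{k_0}\int y\big(p^2_{t-}+w^2_t(y)\big)\nu(dy)\Big). \tag{25}$$
The process $p^2$ is the shadow price of the intensity. It has terminal value zero and drift $\alpha p^2_t-\int K_t(y)\nu(dy)$.

If $\sigma_0=0$, we take $\Pi=0$ and $a(y)=1+\|\gamma_0'\|_\infty|y|$. The excitation is dominated by the linear process without prevention, so Theorem 3 gives (25) for $T\le T_*$.

When $\gamma_0$ is constant, (6) shows that $p^1_t+t$ is a local martingale. By property (b), it is a martingale on each interval $[s,T]$ with $s>0$. Hence $p_t^1=\vartheta+T-t$, and
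$$\hat\pi_t^1=\operatorname{proj}_{[c_-,c_+]}\frac1{\vartheta+T-t}.$$
Up to the constraint, this is the consumption rule found in [5]. It therefore remains valid when the excitation is controlled.
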